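# APPROXIMATION THRESHOLDS FOR HYPERGRAPH CUTS WITH GENERAL SPLITTING FUNCTIONS UNDER THE UNIQUE GAMES CONJECTURE

Claude

*Autonomous unpublished manuscript*

## Summary

A splitting function assigns a penalty to every way of dividing a hyperedge. Submodular penalties make the hypergraph s-t cut problem tractable, and the standard approach to other penalties is to replace them with submodular ones. Here we determine the optimal approximation factor for **every** fixed splitting function, assuming the Unique Games Conjecture (UGC) and P ≠ NP, and allowing ordinary edges in the input. It equals an explicit quantity, the *uncrossing ratio*. For cardinality-based penalties, a single graph s-t cut attains this factor. For general penalties, it can be constant even though every submodular replacement distorts an $r$-node hyperedge by $\Omega(r^{1/2-\varepsilon})$.

Under the same assumptions, we characterize the families of multiway splitting functions that admit a constant factor for a fixed number of terminals. For arbitrarily many terminals, we determine the optimal factor up to an absolute constant for all positive nondecreasing penalties on the number of clusters spanned by a cut hyperedge. This last result assumes only P ≠ NP.

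## Introduction

Lawler [7] reduced the all-or-nothing hypergraph s-t cut problem to a graph cut problem. Veldt, Benson, and Kleinberg [10, 11] extended the model to general splitting functions. They proved that a cardinality-based function has a graph reduction exactly when it is submodular. They also reduced one class of multiway penalties, the concave *move-based* functions, to node-weighted multiway cut.

Later work showed that every nondegenerate, non-submodular cardinality-based problem is NP-hard, and found the best way to replace its penalties with submodular ones [1, 3]. The matching approximation lower bounds that we know of concern four-node hyperedges. A general theorem of Ene, Vondrák, and Wu [5] turns integrality gaps of a linear program into hardness results, but it does not evaluate those gaps. This leaves a basic question about the framework: given a splitting function, how well can its cut problem be solved, and is closeness to submodularity what decides the answer?

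We give a formula for the two-terminal gap of every splitting function. The main step is a family of instances on a path, with hyperedges at many scales, in which every cheap cut looks like a threshold cut at almost every scale. We then treat multiway cuts. The table summarizes the results. Its first three rows assume the UGC and allow ordinary edges.

| Penalties | Terminals | Optimal factor |
|---|---|---|
| Any fixed function | 2 | The uncrossing ratio $\kappa$ |
| Cardinality-based | 2 | The factor of the best graph reduction |
| Any family | Fixed $k$ | Bounded exactly when $\kappa$ is bounded and each penalty is comparable to the sum of its two-way penalties |
| Nondecreasing $g(\text{clusters spanned})$, with $g(2)>0$ | Unbounded | $\Theta(\max_{j\ge2} g(j+1)/g(j))$ |

## The Generalized Hypergraph Cut Problem

Write $[r]=\{1,\dots,r\}$. A *$k$-way splitting function* $\mathbf w$ assigns a nonnegative rational penalty to each partition of $[r]$ into at most $k$ parts, with penalty zero for the one-part partition. We write $\mathbf w(A)$ for the penalty of separating $A$ from its complement. Thus

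$$\mathbf w(A)=\mathbf w([r]\setminus A),\qquad \mathbf w(\emptyset)=0 .$$

An instance consists of terminals $t_1,\dots,t_k$, weighted hyperedges given as $r$-tuples of nodes, and weighted ordinary edges. A solution labels the nodes by $[k]$, giving label $i$ to $t_i$. Each hyperedge pays its weight times the penalty of the induced partition of its positions, and each cut edge pays its weight. The s-t cut problem is the case $k=2$, with $s=t_1$ and $t=t_2$.

Ordinary edges add no power when all nontrivial splits have positive penalty. In that case, a hyperedge containing $u$, $v$, and $r-2$ new nodes acts as a positive multiple of the edge $uv$. We also allow a node to occur repeatedly in a tuple. Repetitions can be removed by tying new copies to the node with sufficiently heavy edges.

**The uncrossing ratio.** Given sets $A_1,\dots,A_q\subseteq[r]$, let $d_i$ be the number of them that contain $i$, and put

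$$U_j=\{i:d_i\ge j\},\qquad j=1,\dots,q .$$

These nested sets cover each position as often as the original sets do. Define $\kappa(\mathbf w)$ to be the least $\kappa\ge1$ such that every list satisfies

$$\sum_{j=1}^q\mathbf w(U_j)\le\kappa\sum_{j=1}^q\mathbf w(A_j). \tag{1}$$

Here and below, a least factor is $\infty$ if no finite factor works. Standard uncrossing shows that $\kappa=1$ exactly when the two-way penalties are submodular.

We use two consequences of (1). First, for disjoint sets,

$$\mathbf w(A_1\cup\dots\cup A_q)\le\kappa\sum_j\mathbf w(A_j). \tag{2}$$

Second, let $A$ be a random set with rational probabilities, and put $x_i=\Pr[i\in A]$. Listing its outcomes with multiplicity gives

$$\int_0^1\mathbf w(\{i:x_i>\theta\})\,d\theta\le\kappa\,\mathbb E\,\mathbf w(A). \tag{3}$$

The left side is the Lovász extension [8]. It is linear once the order of the $x_i$ is fixed, so $\kappa$ can be computed with one linear program for each order.

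**The basic linear program.** Give each node a distribution $x_v$ on $[k]$, with terminals fixed to their labels. Give each edge and hyperedge a distribution on labelings of its positions, whose marginal at each position is the distribution of the node there. Minimize the total expected cost, and call the minimum LP. For fixed $\mathbf w$ and $k$, this program has polynomial size.

Let $\alpha_k(\mathbf w)$ be the least $\alpha$ such that $\mathrm{OPT}\le\alpha\,\mathrm{LP}$ on all instances. Removing repetitions as above preserves OPT and does not increase LP, since a copy can receive the same distribution as its original.

**Fact (Ene, Vondrák, and Wu [5]).** *Fix a finite label set and a finite collection of nonnegative cost functions that includes the ordinary edge. Assuming the UGC, the associated minimization problem with terminals is NP-hard to approximate within any constant below the integrality gap of the basic linear program.*

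Lower bounds on $\alpha_k$ therefore give hardness results.

## Approximation and Hardness Results

**Theorem 1.** *Every two-way splitting function satisfies $\alpha_2(\mathbf w)=\kappa(\mathbf w)$. For fixed $\mathbf w$ with finite $\kappa(\mathbf w)$, the s-t cut problem has a deterministic polynomial-time $\kappa(\mathbf w)$-approximation. Assuming the UGC, achieving any constant below $\kappa(\mathbf w)$ is NP-hard.*

*Proof.* Solve the linear program, and let $x_v$ be the probability that $v$ has the source label. For $\theta\in[0,1)$, the set $\{v:x_v>\theta\}$ is an s-t cut. By (3), its average cost is at most $\kappa\,\mathrm{LP}$. We try every distinct threshold and return the best cut. The lower bounds follow from the Fact and the next lemma. ∎

**Lemma 1.** *For every $k\ge2$ and every $k$-way splitting function, $\alpha_k(\mathbf w)\ge\kappa(\mathbf w)$.*

*Proof.* Fix a list $A_1,\dots,A_q$, and write

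$$a=\sum_j\mathbf w(A_j),\qquad b=\sum_j\mathbf w(U_j).$$

Assume $b>0$. Choose $0<\varepsilon<\min\{1/2,b\}$ with $1/\varepsilon$ an integer. We construct an instance with $\mathrm{LP}\le a+2\varepsilon$ and $\mathrm{OPT}\ge(1-\varepsilon)^2b$, which suffices. Set

$$Q=q/\varepsilon,\qquad L=\lceil b^2/\varepsilon^3\rceil,\qquad R=qQ^L,$$

and take an integer $N\ge2Rb/\varepsilon$.

*The instance.* The nodes are $0,\dots,N$, with $t_2=0$ and $t_1=N$. Any other terminals are isolated. The edge $\{z,z+1\}$ has weight $b$ if $z<R$ or $z\ge N-R$, and weight $\varepsilon$ otherwise. For each *scale* $M\in\{Q,Q^2,\dots,Q^L\}$ and each integer *offset* $0\le z\le N-qM$, add the hyperedge

$$(z+Md_1,\ \dots,\ z+Md_r)$$

with weight $1/(LM)$.

*A fractional solution.* Give node $z$ label 1 with probability $z/N$ and label 2 otherwise. Each path edge can be cut with probability $1/N$, so the edges cost at most $\varepsilon+2Rb/N\le2\varepsilon$.

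For a hyperedge with scale $M$ and offset $z$, let the set of positions with label 1 be $A_j$ with probability $M/N$ for each $j$, all of $[r]$ with probability $z/N$, and empty otherwise. This has the required marginals and expected penalty $aM/N$. There are at most $N$ offsets, so each scale costs at most $a/L$. Hence $\mathrm{LP}\le a+2\varepsilon$.

*Integral solutions.* Consider a labeling of cost less than $b$. Call $z$ a *switch* if $z$ and $z+1$ have different labels. There are fewer than $b/\varepsilon$ switches, and all lie in $[R,N-R)$.

Call a scale $M$ *clean* if no two switches are at a distance in $(\varepsilon M,qM]$. These intervals are disjoint for different scales. Each pair of switches therefore spoils at most one scale, and at least $(1-\varepsilon)L$ scales are clean.

Fix a clean scale. Since $2\varepsilon\le q$, being within distance $\varepsilon M$ is an equivalence relation on switches. Different classes are more than $qM$ apart. The two ends of the path have different labels, so some class has different labels immediately to its left and right. Let $z_1$ and $z_2$ be its first and last switches.

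For $j\in[q]$, consider the offsets satisfying

$$z_2-jM<z\le z_1-(j-1)M .$$

There are $M-(z_2-z_1)\ge(1-\varepsilon)M$ of them. They are valid offsets because $qM\le R$, and their ranges are disjoint for different $j$.

In each corresponding hyperedge, the positions with $d_i<j$ hold nodes in $(z_2-qM,z_1]$. The positions with $d_i\ge j$ hold nodes in $(z_2,z_1+qM]$. The labeling is constant on each of these intervals and differs between them. The hyperedge therefore has penalty exactly $\mathbf w(U_j)$.

Summing over $j$, each clean scale costs at least $(1-\varepsilon)b/L$. The labeling costs at least $(1-\varepsilon)^2b$. ∎

## Graph Reductions and Their Limits

Let $\rho(\mathbf w)$ be the least $\rho\ge1$ for which some submodular function $\mathbf u$ satisfies $\mathbf w\le\mathbf u\le\rho\,\mathbf w$. This is the best factor guaranteed by replacing $\mathbf w$ with a submodular function. Graph gadgets model only submodular functions [11], so their distortion is at least $\rho$. Applying (1) to $\mathbf u$ gives $\kappa\le\rho$.

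For a cardinality-based function, write $\mathbf w(A)=w_{|A|}$. Let $\hat w_0,\dots,\hat w_r$ be the least concave sequence lying above $w_0,\dots,w_r$. It is symmetric and vanishes at both ends, so it defines a submodular splitting function with an exact graph reduction [11]. This is the replacement used in [3].

**Theorem 2.** *For every cardinality-based function, $\kappa(\mathbf w)=\rho(\mathbf w)$, and both equal the least $c\ge1$ with $\hat w\le cw$. Assuming the UGC, improving on the factor obtained from one graph s-t cut is therefore NP-hard, for every fixed hyperedge size.*

*Proof.* We have $\kappa\le\rho\le c$. Suppose $\hat w_j>w_j$. Then there are $u<j<v$ with

$$\hat w_j=(1-p)w_u+pw_v,\qquad p=\frac{j-u}{v-u}.$$

List all $j$-element sets $A$ with $[u]\subseteq A\subseteq[v]$. Each element of $[v]\setminus[u]$ lies in a fraction $p$ of them. A fraction $p$ of the uncrossed sets therefore equal $[v]$, and the rest equal $[u]$. Inequality (1) gives $\hat w_j\le\kappa w_j$, so $c\le\kappa$. ∎

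For $r=4$ and $w_1=1$, this recovers the threshold $\max\{1/w_2,1,w_2/2\}$ of [3]. For $w_j=\min\{j,r-j\}^p$ with integer $p\ge1$, the threshold is $\lfloor r/2\rfloor^{p-1}$.

Beyond cardinality-based penalties, $\kappa$ and $\rho$ can be far apart. A set function is *fractionally subadditive* if it is a maximum of nonnegative additive functions. Given such a function $f$ on $[r-1]$ and $0<\beta<1$, define

$$\mathbf w(A)=f(A)^\beta\quad\text{when }r\notin A,$$

and extend by symmetry. This penalizes the nodes separated from a distinguished node. Rounding the penalties to rationals changes the following bounds by a factor arbitrarily close to one.

**Theorem 3.** *Every such function satisfies $\kappa(\mathbf w)\le2c_\beta$, where*

$$c_\beta=\frac1{1-2^{-\beta}}+\frac1{1-2^{\beta-1}}.$$

*When $r-1$ is a perfect square, some such function has $\rho(\mathbf w)\ge\frac12(r-1)^{\beta/2}$.*

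*Proof.* Fix a list $A_1,\dots,A_q$. The sets $U_j$ with $j>d_r$ form a chain avoiding position $r$. For each integer $h$ such that some member has $f$-value at least $2^h$, let $S_h$ be the smallest such member. Restricting and scaling an additive function that attains $f(S_h)$, we obtain a nonnegative additive function $y_h\le f$, supported on $S_h$, with total weight $2^h$. Put

$$y=\sum_h2^{-h(1-\beta)}y_h .$$

If a member $U$ of the chain has $2^h\le f(U)<2^{h+1}$, then $y(U)\ge2^{h\beta}\ge\mathbf w(U)/2$. For any $S\subseteq[r-1]$, summing two geometric series gives

$$y(S)\le\sum_{h\in\mathbb Z}2^{-h(1-\beta)}\min\{2^h,f(S)\}\le c_\beta f(S)^\beta .$$

At least $d_i-d_r$ of the original sets contain $i$ and omit $r$. Therefore

$$\sum_{j>d_r}\mathbf w(U_j)\le2\sum_{i<r} y(\{i\})\max\{d_i-d_r,0\}\le2\sum_{j:\,r\notin A_j}y(A_j)\le2c_\beta\sum_{j:\,r\notin A_j}\mathbf w(A_j).$$

The same argument applied to the complements bounds $\sum_{j\le d_r}\mathbf w(U_j)$ by $2c_\beta\sum_{j:\,r\in A_j}\mathbf w(A_j)$. Adding the two bounds proves the first claim.

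For the second claim we use a standard example from the study of valuations (see [2]). Divide $[r-1]$ into $m$ blocks $B_1,\dots,B_m$ of size $m$, and let $f(A)=\max_i|A\cap B_i|$. Suppose $\mathbf w\le\mathbf u\le\rho\,\mathbf w$ with $\mathbf u$ submodular.

Build a set $T$ by choosing one element from each block in turn. Before block $i$, we have $\mathbf u(T)\le\rho$ and $\mathbf u(T\cup B_i)\ge m^\beta$. By submodularity, some element of $B_i$ has marginal value at least $(m^\beta-\rho)/m$, and we choose it. At the end, $\rho\ge\mathbf u(T)\ge m^\beta-\rho$. ∎

Taking $\beta=1-2\varepsilon$ gives constant-factor approximable problems for which every submodular replacement has distortion $\Omega(r^{1/2-\varepsilon})$.

## Applications to Multiway Cuts

### A fixed number of terminals

For a $k$-way splitting function, define

$$\mathbf w^\Sigma(\pi)=\tfrac12\sum_{P\in\pi}\mathbf w(P),$$

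which depends only on the two-way penalties. Let $\gamma(\mathbf w)$ be the least $\gamma\ge1$ such that $\mathbf w^\Sigma/\gamma\le\mathbf w\le\gamma\,\mathbf w^\Sigma$.

**Theorem 4.** *Fix $k\ge3$ and a $k$-way splitting function. If $\kappa$ and $\gamma$ are finite, its cut problem has a polynomial-time $4\kappa^2\gamma^2$-approximation. Assuming the UGC, it is NP-hard to achieve any constant below*

$$\max\Big\{\kappa,\ \frac{\gamma^{1/(k-1)}}{3k}\Big\}.$$

*Thus, assuming also P ≠ NP, the members of a family of $k$-way splitting functions admit a common constant factor exactly when $\kappa$ and $\gamma$ are bounded on the family.*

*Proof.* We use the half-threshold rounding of Chekuri and Ene [4]. Solve the linear program and choose $\theta$ uniformly in $[1/2,1)$. For $i<k$, give label $i$ to the nodes with $x_v(i)>\theta$. Give label $k$ to the rest.

Within one hyperedge, let $S_i$ be the positions receiving label $i$. By (2), its penalty is at most $\gamma\kappa\sum_{i<k}\mathbf w(S_i)$. Let $\ell$ be drawn from its distribution in the linear program. By (3),

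$$\sum_{i<k}\mathbb E\,\mathbf w(S_i)\le2\kappa\sum_{i<k}\mathbb E\,\mathbf w(\ell^{-1}(i))\le4\kappa\gamma\,\mathbb E\,\mathbf w(\ell).$$

Ordinary edges have $\kappa=\gamma=1$. Trying all thresholds proves the upper bound.

For the lower bound, suppose $\alpha=\alpha_k(\mathbf w)$ is finite. Lemma 1 gives $\kappa\le\alpha$. We bound $\gamma$ with two small instances.

*A star.* Let $P$ be a part of a nontrivial partition $\pi$. Take one free node $z$. For each $i\in[k]$, add a unit-weight hyperedge with $t_i$ in the positions of $P$ and $z$ in all other positions. Every labeling costs $(k-1)\mathbf w(P)$.

Fractionally, let $z$ be uniform. In hyperedge $i$, give all positions label $i$ with probability $1/k$. Otherwise give $P$ label $i$, and map the other parts injectively and uniformly at random to the other labels. The marginals are correct, and the total cost is $(k-1)\mathbf w(\pi)$. Hence

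$$\mathbf w(P)\le\alpha\,\mathbf w(\pi). \tag{4}$$

*A triangle.* Let $\pi$ have $p\ge3$ parts, and let $W$ be the largest penalty of a proper coarsening of $\pi$. A list of $p$ nodes defines a hyperedge by placing one node in all positions of each part. Its penalty is $\mathbf w(\pi)$ if the $p$ labels are distinct, and at most $W$ otherwise.

Take free nodes $z_1,z_2,z_3$, and read $i+1$ and $i+2$ cyclically in $\{1,2,3\}$. For each $i\in\{1,2,3\}$, add these unit-weight hyperedges:

- For each label $c\notin\{i,i+1\}$, one containing $z_i$ and $p-1$ distinct terminals that include $t_i,t_{i+1}$ and exclude $t_c$.
- The two lists $(z_i,z_{i+1},t_{i+2},t_4,\dots,t_p)$ and $(z_i,z_{i+1},t_i,t_4,\dots,t_p)$.

There are $3k$ hyperedges. Fractionally, make $z_i$ uniform on $\{i,i+1\}$. In the second type of hyperedge, label $(z_i,z_{i+1})$ by $(i,i+2)$ or $(i+1,i+1)$ with equal probability. Every hyperedge then always has a repeated label, so $\mathrm{LP}\le3kW$.

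Suppose an integral labeling has a repeated label in every hyperedge. The first type forces $z_i$ to have label $i$ or $i+1$; call it *low* or *high* accordingly. The second type forbids $z_i$ and $z_{i+1}$ from being both low or both high. This is impossible on a triangle. Hence

$$\mathbf w(\pi)\le\mathrm{OPT}\le3k\alpha W. \tag{5}$$

Apply (5) until at most two parts remain, and then apply (2). This gives $\mathbf w\le2\alpha(3k\alpha)^{k-2}\mathbf w^\Sigma$. Inequality (4) gives $\mathbf w^\Sigma\le(k\alpha/2)\mathbf w$. Thus $\gamma\le(3k\alpha)^{k-1}$, and the Fact completes the proof. ∎

A function is *signature-based* if it depends only on the sizes of the parts. Let $m(\pi)$ be the number of positions outside a largest part. A *concave move-based* function has the form $h(m(\pi))$, where $h$ is concave and nondecreasing with $h(0)=0$. These are the functions reduced to node-weighted multiway cut in [11].

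**Corollary 1.** *Assume the UGC and P ≠ NP, and fix $k\ge3$. A family of signature-based functions admits a common constant approximation factor exactly when its members lie within a common constant factor of concave move-based functions.*

*Proof.* For any $h$ as above, put $u_j=h(\min\{j,r-j\})$, a concave sequence. Then

$$h(m(\pi))\le\sum_{P\in\pi}u_{|P|}\le k\,h(m(\pi)). \tag{6}$$

The first inequality is subadditivity of $h$ over all parts but a largest one. The second holds because each term is at most $h(m(\pi))$.

Suppose $\kappa$ and $\gamma$ are bounded. The two-way penalties are cardinality-based, so take $h(j)=\hat w_{\min\{j,\lfloor r/2\rfloor\}}$. Then $u=\hat w$, and Theorem 2 and (6) give

$$\frac{h(m(\pi))}{2\kappa\gamma}\le\mathbf w(\pi)\le\frac{k\gamma}{2}\,h(m(\pi)).$$

Conversely, if $h\circ m\le\mathbf w\le c\,(h\circ m)$, then $\kappa\le c$, and (6) gives $\gamma\le kc$. Now apply Theorem 4. ∎

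### Arbitrarily many terminals

A *cluster-based* function charges $g(j)$ to a hyperedge that meets $j$ clusters. Suppose hyperedges have at most $r\ge3$ nodes and

$$0=g(1)<g(2)\le\dots\le g(r),\qquad \Gamma=\max_{2\le j<r}\frac{g(j+1)}{g(j)} .$$

**Theorem 5.** *Such problems have a deterministic $4\Gamma$-approximation that runs in polynomial time even when $k$, $r$, and $g$ are part of the input. There is an absolute constant $c>0$ such that, for every fixed $g$ and $k\ge2r$, achieving a factor below $c\Gamma$ is NP-hard.*

For example, $g(j)=2^j$ for $j\ge2$ has an 8-approximation. When $k\le r$, its parameter $\gamma$ is exponential in $k$, so the restriction to fixed $k$ in Theorem 4 is necessary.

*Proof of the upper bound.* Use node distributions $x_v$, with terminals fixed, and one variable $z_e\ge0$ for each hyperedge. Minimize the weighted sum of the $z_e$ subject to two families of constraints. The first is

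$$z_e\ge g(2)\big(x_u(i)-x_v(i)\big)\qquad(u,v\in e,\ i\in[k]). \tag{7}$$

For the second, take distinct nodes $v_1,\dots,v_M\in e$, distinct labels $i_1,\dots,i_M$, and an integer $0\le j\le M-2$, and require

$$z_e\ge g(M-j)\Big(1-\frac1{j+1}\sum_{a=1}^M\big(1-x_{v_a}(i_a)\big)\Big). \tag{8}$$

Every integral labeling satisfies these constraints when $z_e$ is its penalty. In (8), either the sum is at least $j+1$, or $e$ contains at least $M-j$ labels. For each $M$, a minimum-cost matching of size $M$ finds the smallest sum. The ellipsoid method therefore solves this relaxation in polynomial time.

We round with independent thresholds, an idea used for graph multiway cut (see [9]). Put $\Lambda=4\Gamma$, and choose each $\theta_i$ independently and uniformly in $(0,1/\Lambda)$. Give $v$ label $i$ if $1-x_v(i)<\theta_i$. No node receives two labels, and terminals receive their own. Treat the unlabeled nodes as one extra cluster. Merging it into cluster 1 at the end cannot increase the cost.

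Fix $e$, and let $\eta_i=\min_{v\in e}(1-x_v(i))$. Call $i$ *active* if $\eta_i<1/\Lambda$, and let $M$ be the number of active labels. If $M=0$, then $e$ is uncut. If $M=1$, it is cut only when the active threshold separates two of its nodes. By (7), its expected penalty is then at most $\Lambda z_e$.

Suppose $M\ge2$. Put

$$H=\sum_{i\text{ active}}\eta_i,\qquad j=\lfloor2H\rfloor .$$

Since $H<M/4$, we have $M-j\ge2$. Different active labels attain their minima at different nodes, so (8) gives $z_e\ge g(M-j)/2$.

Let $Y$ count the active labels given to no node of $e$. It is a sum of independent Bernoulli variables with means $\Lambda\eta_i$. With $G=2\Gamma$, we have $\Lambda\ge4\ln G$, and hence

$$\mathbb E\,G^{\,j-Y}=G^j\prod_{i\text{ active}}\big(1-\Lambda\eta_i(1-1/G)\big)\le\exp(2H\ln G-\Lambda H/2)\le1 .$$

The hyperedge meets at most $M-Y+1$ clusters. Its penalty is therefore at most

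$$g(M-j)\,\Gamma^{\max\{j+1-Y,\,0\}}\le\Gamma\,g(M-j)\big(1+G^{\,j-Y}\big),$$

which has expectation at most $4\Gamma z_e$.

To derandomize, note that the sets of nodes eligible for different labels are disjoint. Each label independently takes none, some, or all of its eligible nodes in $e$. Dynamic programming on the number of labels used, and on whether any node is unlabeled, computes the expected penalty exactly. Each threshold has at most $n+1$ relevant intervals, where $n$ is the number of nodes. We fix the thresholds one at a time by conditional expectations. ∎

*Proof of the lower bound.* We use the following result [6]. For some constant $\delta>0$, given $m$ triples of Boolean variables, it is NP-hard to distinguish whether some assignment makes no triple constant, or every assignment makes at least $\delta m$ triples constant.

Choose $h$ with $g(h+1)=\Gamma g(h)$. Take disjoint sets $D,D'$ of $h-2$ terminals each, avoiding $t_1,t_2,t_3$. For each variable $v$, create nodes $v_1,\dots,v_5$. Below, the terminal indices and labels $a,a+1,a+2$ are reduced cyclically to $\{1,2,3\}$. Add the following 18 hyperedges, each weighted by the number of triples containing $v$:

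- For $a\le5$, the sets $\{v_a,t_a,t_{a+1}\}\cup D$ and $\{v_a,t_a,t_{a+1}\}\cup D'$.
- For $a\le4$, the sets $\{v_a,v_{a+1},t_{a+2}\}\cup D$ and $\{v_a,v_{a+1},t_a\}\cup D$.

For each triple $(u,v,y)$, add $\{u_1,v_5,y_3\}\cup D$ with weight one. The total weight is $55m$. Call a hyperedge *full* if it has $h+1$ distinct labels.

As in the triangle instance, a variable has no full hyperedge exactly when each $v_a$ is low (label $a$) or high (label $a+1$) and these states alternate. Then $v_1,v_3,v_5$ share a state, which encodes the variable's value. For three such variables, the hyperedge of their triple is full exactly when their values agree.

An assignment with no constant triple thus gives cost at most $55m\,g(h)$. In the other case, take any labeling and decode it, assigning arbitrary values to variables that have a full hyperedge. Each constant triple either has a full hyperedge itself or contains such a variable. The full hyperedges therefore have total weight at least $\delta m$, and the cost is at least $\delta m\,g(h+1)$. This proves the claim with $c=\delta/55$. ∎

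We do not classify general signature-based functions when the number of terminals is unbounded. It also remains open whether the exponent $1/2$ approached in Theorem 3 is the largest possible.
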